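\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Number of Graphs with a Given Induced Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a graph $F$ on $r$ vertices, and suppose that all we are told about a large $n$-vertex graph is the approximate density of induced copies of $F$ in it. The logarithm of the number of graphs that fit this description, divided by $n^2$, is governed by a maximum entropy problem. Is the resulting exponent continuous in the density? For non-induced copies it is. Stein Ioushua and Shayevitz gave a quantitative form of this fact in their work on graph histograms, and proposed extending their framework to induced copies. We determine how far continuity extends. For every $F$, the exponent is continuous wherever it exceeds $(1+o(1))\frac{\log r}{r}$, where $o(1)$ refers to $r\to\infty$. Conversely, for every $\eps>0$ and all sufficiently large $r$, we construct a graph $F$ whose exponent falls, at an interior feasible density, from at least $(1-\eps)\frac{\log r}{r}$ to at most $\eps\frac{\log r}{r}$. Thus a single induced density can produce a jump, and the largest jump over all $r$-vertex graphs is asymptotic to $\frac{\log r}{r}$.
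\end{abstract}

\section{Introduction}

Let $G$ be a large dense graph that we can inspect only through small random samples. By drawing $r$ vertices at a time and recording the graph that they span, we can estimate the induced density of any fixed $r$-vertex graph $F$. This density is also the mean of the (suitably normalized) histogram that records how many induced copies of $F$ each vertex belongs to. The estimate comes with some tolerance, and the number of graphs that match it measures how much we still do not know about $G$. Can an arbitrarily small change in the tolerance change this number by a factor of $e^{cn^2}$, with $c>0$ fixed?

For non-induced densities it cannot. Stein Ioushua and Shayevitz~\cite{SS} bound the number of graphs with a given histogram by passing to finitely many density constraints. Their bounds require a regularity condition in general, but for one constraint they obtain an unconditional estimate~\cite[Theorem~3]{SS}. Its proof uses the fact that adding edges cannot destroy a copy of $F$. They point out that this fails for induced copies, and leave the induced case for further study.

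\textbf{Contribution and techniques.} We show that the unconditional estimate has no counterpart for general induced subgraphs, and we find the asymptotically exact entropy level below which continuity can fail. For every $F$, the counting exponent is continuous wherever it exceeds $(1+o(1))\frac{\log r}{r}$. For suitable large $F$, it falls at a single density from almost that level to a negligible fraction of it.

The example has two main ingredients. The first is a complete $s$-partite subgraph, the \textit{switch}. It can be hosted by a graph with $s$ parts, or slightly more efficiently by one with $s+1$ parts. The second is a collection of about $\log_4 r$ vertex pairs, the \textit{probes}. With $s$ parts, the edges at the probes can be almost purely random. With $s+1$ parts, an inclusion--exclusion identity forces the two vertices of each probe to have negatively correlated neighborhoods. This costs more than the switch gains, unless the neighborhoods are almost deterministic. A rigid frame attached to the graph turns this approximate picture into the exact inequality that a jump requires.

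The matching bound is variational. At a jump, the entropy maximizer is a local maximum of the induced density. The first-order conditions bound a weighted version of its entropy, and the second-order conditions show that the weights are nearly uniform.

\textbf{Motivation.} The aim of~\cite{SS} is a method of types for graphs. For sequences over a finite alphabet, the entropy of a type is continuous, so the precise tolerance in the definition of a typical set has little effect on the compression rate. Our results show when the same can be guaranteed for graphs described by one induced density. They can also be read as statements about the Erd\H{o}s--R\'enyi graph $G(n,1/2)$: the upper tail rate function of a single induced subgraph count can be discontinuous.

\textbf{Organization.} Earlier work is discussed in Section~\ref{sec:related}, and notation is fixed in Section~\ref{sec:prelim}. The two theorems appear in Section~\ref{sec:main}. We build the example in Section~\ref{sec:construction} and analyze it in Section~\ref{sec:proof}. Section~\ref{sec:upper}, which is independent of the example, proves continuity above the threshold. Section~\ref{sec:discussion} lists what remains open. Two lemmas about the switch are proved in the Appendix.

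\section{Related work}\label{sec:related}

Chatterjee and Varadhan~\cite{CV} expressed the number of dense graphs with a given property through a maximum entropy problem, and proved continuity for the triangle density. Lubetzky and Zhao~\cite{LZ} treated \textit{nice} parameters, whose local extrema are all global, a class that includes non-induced subgraph densities. In several constrained models, upper tail results are stated only at points of right continuity of the rate function~\cite{DL,DS}. We are not aware of an earlier example in which one induced density produces a discontinuity. The discontinuous example in~\cite[Appendix~A.1]{SS} is obtained by composing the edge density with a specially chosen non-monotone function.

Maximizing an induced density is the inducibility problem of Pippenger and Golumbic~\cite{PG}. Our switch rests on a known phenomenon: a balanced complete $s$-partite graph whose parts are smaller than about $\log s$ is better hosted by more than $s$ parts~\cite{BS,BEHJ}. Lemma~\ref{lem:local} is a local version of the stability arguments used in this area~\cite{HHN,LPSS}, and the rigidity of large blow-ups~\cite{HHN} is the idea behind our frame. Balogh, Lidick\'y and Luo~\cite{BLL} recently showed that the largest induced density, as a function of the edge density, can have two local maxima. A local maximum does not by itself give a jump, since its entropy must also exceed that of every competitor of larger density.

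Bodn\'ar and Pikhurko~\cite{BP} proved that a quasirandom bipartite graph can maximize an induced density, so maximizers may have positive entropy. On the other hand, Jain, Michelen and Wei~\cite{JMW} proved that $G(n,p)$ with $0<p<1$ is never a local maximum for $r\ge3$, even at fixed edge density. Lemma~\ref{lem:turan} adapts their perturbation, which builds on the quadratic forms of Jagger, \v{S}\v{t}ov\'i\v{c}ek and Thomason~\cite{JST}. Finally, the probes exploit a familiar fact from finite exchangeability~\cite{DF}, namely that a large exchangeable family cannot have a substantial negative correlation.

\subsection{Graphons and the Chatterjee--Varadhan Bounds}

A \textit{graphon} is a symmetric measurable function $W$ with values in $[0,1]$, defined on the square of a standard atomless probability space. Its entropy is
\[
H(W)=\frac12\iint h(W(x,y))\,dx\,dy,
\]
where $h(w)=-w\log w-(1-w)\log(1-w)$. In the cut metric, the space of graphons is compact and induced densities are continuous~\cite{Lovasz}, while $H$ is upper semicontinuous~\cite{CV}. Let $\mathcal N_n(\mathcal A)$ be the number of $n$-vertex graphs whose graphon lies in $\mathcal A$. By~\cite[Theorem~2.3]{CV}, for open $\mathcal A$ and closed $\mathcal A'$,
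\begin{equation}\label{eq:CV}
\liminf_{n\to\infty}\frac{\log\mathcal N_n(\mathcal A)}{n^2}\ge\sup_{\mathcal A}H,
\qquad
\limsup_{n\to\infty}\frac{\log\mathcal N_n(\mathcal A')}{n^2}\le\sup_{\mathcal A'}H.
\end{equation}
At this scale it does not matter whether graphs are labeled.

\section{Preliminaries and Notation}\label{sec:prelim}

Logarithms are natural unless a base is shown. We write $|V|$ for the size of a finite set or the measure of a measurable one, and $|\omega|$ for the number of ones in a binary vector. To \textit{sample a graph} on given points of a graphon $W$ is to join each pair $x,y$ independently with probability $W(x,y)$. The restriction of $W$ to a set is taken with the normalized measure on that set.

We write $D(\pi\|p)$ for relative entropy, and use the data processing inequality and Pinsker's inequality $\|\pi-p\|_1^2\le 2D(\pi\|p)$. If a distribution on $d$ letters has probabilities that are multiples of $1/r$, then $r$ independent samples from it have exactly that empirical distribution with probability at least $(r+1)^{-d}$; see~\cite{CT} for these facts. We also use the standard bound
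\begin{equation}\label{eq:hbound}
h(w)\le \sqrt{1-(2w-1)^2}\,\log 2.
\end{equation}

\section{Problem Setting and Main Result}\label{sec:main}

Let $F$ be a graph on $r\ge3$ vertices. Its \textit{induced density} $t(G,F)$ is the probability that a uniformly random injection $V(F)\to V(G)$ preserves both edges and non-edges. We wish to count the set
\[
B_F^n(\phi,\gamma)=\{G:\ |V(G)|=n,\ |t(G,F)-\phi|\le\gamma\}.
\]
For a graphon, the corresponding quantity is
\begin{equation}\label{eq:t}
t(W,F)=\int\prod_{vv'\in E(F)}W(x_v,x_{v'})\prod_{vv'\notin E(F)}\bigl(1-W(x_v,x_{v'})\bigr)\,dx,
\end{equation}
with products over unordered pairs of distinct vertices. We abbreviate it to $t(W)$. Its range is an interval $[0,I_F]$, on which we define the \textit{exponent}
\[
\Psi_F(\phi)=\max\{H(W):t(W)=\phi\}.
\]

Our main result is the following example.

\begin{thm}\label{thm:jump}
For every $\eps\in(0,\frac12)$ and every sufficiently large $r$, there are a graph $F$ on $r$ vertices and a density $0<\phi_0<I_F$ such that
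\[
\Psi_F(\phi_0)\ge(1-\eps)\frac{\log r}{r},
\qquad
\Psi_F(\phi)\le\eps\frac{\log r}{r}\quad\text{for all }\phi\in(\phi_0,I_F].
\]
\end{thm}

Neither the level at which this jump occurs nor its size can be improved asymptotically.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that for every graph $F$ on $r\ge3$ vertices, if $\Psi_F$ is discontinuous at $\phi$, or if $\phi=I_F$, then
\begin{equation}\label{eq:threshold}
\Psi_F(\phi)\le\frac{\log r+C\sqrt{\log r}}{r}.
\end{equation}
\end{thm}

The case $\phi=I_F$ bounds the entropy of every extremal graphon in every inducibility problem. In terms of finite graphs, the two theorems read as follows.

\begin{cor}\label{cor:count}
(a) Let $F$ have $r\ge3$ vertices, $\phi\in[0,I_F]$ and $\gamma>0$. If the maximum of $\Psi_F$ over the feasible densities in $[\phi-\gamma,\phi+\gamma]$ exceeds the right side of~\eqref{eq:threshold}, then $n^{-2}\log|B_F^n(\phi,\gamma)|$ converges to that maximum.

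(b) Let $F$ be as in Theorem~\ref{thm:jump}, and put $\phi=(\phi_0+I_F)/2$ and $\gamma_0=\phi-\phi_0$. For each $\gamma>0$, the set $B_F^n(\phi,\gamma)$ is nonempty for large $n$, and
\begin{align*}
\limsup_{n\to\infty}n^{-2}\log|B_F^n(\phi,\gamma)|&\le\eps\tfrac{\log r}{r}&&\text{if }\gamma<\gamma_0,\\
\liminf_{n\to\infty}n^{-2}\log|B_F^n(\phi,\gamma)|&\ge(1-\eps)\tfrac{\log r}{r}&&\text{if }\gamma>\gamma_0.
\end{align*}
\end{cor}

\begin{proof}
The densities of a graph and of its graphon differ by $O(r^2/n)$. By~\eqref{eq:CV} and compactness, all limit points of $n^{-2}\log|B_F^n(\phi,\gamma)|$ therefore lie between the supremum of $\Psi_F$ over the open window and its maximum over the closed window. In (a) these agree, because the maximum is attained at a point of continuity. Part (b) follows from Theorem~\ref{thm:jump}.
\end{proof}

The non-induced estimate~\cite[Theorem~3]{SS} compares the count at tolerance $\gamma$ with the maximum entropy at a slightly larger tolerance. Its error vanishes with the enlargement, locally uniformly in $\gamma$ when $\phi+\gamma<1$. Taking $\gamma$ just below $\gamma_0$ in part (b) shows that no estimate with this property holds for our $F$.

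\section{Switches and Probes}\label{sec:construction}

\subsection{The Switch}

Let $L$ be the complete $s$-partite graph with parts of size $j$. Its induced densities in the balanced complete $s$-partite and $(s+1)$-partite graphons are $\tau$ and $\tau\Gamma$ respectively, where
\[
\tau=\frac{s!}{s^{sj}},\qquad \Gamma=(s+1)\Bigl(\frac{s}{s+1}\Bigr)^{sj}.
\]
If $s=\lceil e^{j+\lambda}\rceil$ with $\lambda$ fixed, then $\Gamma\to e^\lambda$ as $j\to\infty$. The first lemma says that in this regime a competitive multipartite host has either $s$ or $s+1$ large parts. The second says that the host with $s$ parts is a local maximum. Both are proved in the Appendix.

\begin{lem}\label{lem:weights}
Fix $\lambda\in(0,0.1]$ and $\delta>0$, let $j$ be sufficiently large, and let $s=\lceil e^{j+\lambda}\rceil$. Given finitely many numbers $u_l\ge0$ with $\sum_l u_l\le s$, put
\[
u_I=\prod_{l\in I}u_l^j,\qquad \Phi=\sum_{|I|=s}u_I,\qquad \K=\{l:u_l>1/e\}.
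\]
If $\Phi\ge0.9$, then one of the following holds.
\begin{enumerate}
\item[(i)] $|\K|=s$ and $\Phi\le\exp\bigl(-j\sum_{l\in\K}(u_l-1-\log u_l)\bigr)$.
\item[(ii)] $|\K|=s+1$. The terms of $\Phi$ with $I\subset\K$ are each at most $\delta$ and sum to at most $e^\lambda+\delta$. The other terms sum to at most $\delta$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:local}
For $s,j\ge2$ there are $\eps_0,c_0>0$ with the following property. If a graphon $U$ is within $\eps_0$ in $L^1$ of a balanced complete $s$-partite graphon, then there is a complete $s$-partite graphon $T$, with parts of measure at least $1/(2s)$, such that
\[
t(U,L)\le\tau\bigl(1-c_0\|U-T\|_1\bigr).
\]
\end{lem}

Now fix $\eps$. Choose an even integer $k\ge40/\eps^2$, and set
\[
\lambda=k^{-1}+k^{-2},\qquad\delta=k^{-2},\qquad s=\lceil e^{j+\lambda}\rceil.
\]
Let $E_i$ be the set of $\omega\in\{0,1\}^{s+1}$ with $|\omega|\equiv i\pmod5$. The five sets $E_i$ have asymptotically equal sizes as $s$ grows. We can therefore fix $j\ge2$ so large that Lemma~\ref{lem:weights} applies and
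\begin{equation}\label{eq:jchoice}
\Gamma>e^{1/k},\qquad |E_2|+|E_4|\le\tfrac52|E_3|.
\end{equation}
From here to the end of Section~\ref{sec:proof}, asymptotic notation refers to $r\to\infty$, with constants and rates that depend only on these fixed parameters.

\subsection{The Graph $F$}

Set
\[
M=\Bigl\lfloor\log_4\frac{r}{\log^{14}r}\Bigr\rfloor,\quad N=kM,\quad
\Delta=\Bigl\lfloor\frac{r}{\log^6r}\Bigr\rfloor,\quad m=sj+2M,\quad b=r-m.
\]
The vertex set is divided into \textit{colors} $A,P_1,\dots,P_M,Y,C_0,\dots,C_M$. The only edges are those listed below.

\textit{The switch and the probes.} The set $A$ spans a copy of $L$, with parts $A_1,\dots,A_s$. Each probe $P_i$ consists of two vertices. We call these $m$ vertices \textit{special}, and the other $b$ vertices the \textit{bulk}.

\textit{The set $Y$.} For a vector $\sigma\in\{0,1\}^{2M}$ indexed by the probe vertices, let $\chi_i(\sigma)$ be $1$ if its two bits on $P_i$ agree and $-1$ otherwise. Define
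\[
f_1=N\sum_i(1+\chi_i),\qquad f_2=N^2+\sum_{i<i'}(1+\chi_i)(1+\chi_{i'}).
\]
A vertex of $Y$ has a type $(\omega,\sigma)\in\{0,1\}^s\times\{0,1\}^{2M}$. It is joined to all of $A_l$ when $\omega_l=1$, and to the probe vertices marked by $\sigma$. The number of vertices of type $(\omega,\sigma)$ is $a$ times the entry in the middle row of the following table, evaluated at $\sigma$:
\begin{equation}\label{eq:table}
\begin{array}{c|ccccc}
|\omega|\bmod5&0&1&2&3&4\\\hline
\omega\in\{0,1\}^{s}&0&f_1&f_2&f_2&f_1\\
\omega\in\{0,1\}^{s+1}&0&0&f_1&f_2-f_1&f_1
\end{array}
\end{equation}
The bottom row will describe the host with $s+1$ parts. Summing it over any one coordinate of $\omega$ gives the middle row.

Here $a$ is the largest integer for which $|Y|\le r-r/\log r$. The averages of $f_1$ and $f_2$ over $\sigma$ are $NM$ and $N^2+\binom M2$. Thus $|Y|=\Theta(ar/\log^{12}r)$, so $a\ge2$ and $r-|Y|=(1+o(1))r/\log r$. Summing the bottom row and using~\eqref{eq:jchoice} gives
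\begin{equation}\label{eq:Ysize}
|Y|\le a4^M|E_3|\,N(N+2M).
\end{equation}

\textit{The frame.} Let $Q$ be the path $1,2,\dots,M$ with an extra vertex $0$ joined to $3$. This tree has no nontrivial automorphism, and its closed neighborhoods $Q[i]$ are distinct. Give the colors the following distinct \textit{tags}: $\{0\}$ for $A$, $\{i\}$ for $P_i$, $\emptyset$ for $Y$, and $Q[i]$ for $C_i$. Each vertex of $C_i$ is joined to every other vertex whose tag contains $i$. In particular, $C_i$ is a clique.

All vertices of a color $c\ne Y$ have the same degree $d_c$. The vertices of $Y$ have degree at most $m$, and we put $d_Y=0$. We choose the clique sizes so that $F$ has $r$ vertices and
\begin{equation}\label{eq:degrees}
|C_i|\ge\Delta\ \text{ for all }i,\qquad |d_c-d_{c'}|\ge\Delta\ \text{ for all }c\ne c'.
\end{equation}
To see that this is possible, draw $|C_i|/\Delta$ independently and uniformly from $\{1,\dots,M^3\}$ for $i<M$, and give $C_M$ the remaining $(1+o(1))r/\log r$ vertices. The tags are distinct and have at most four elements. Hence each $d_c-d_{c'}$ is a nonconstant affine function of $|C_0|,\dots,|C_{M-1}|$ with integer coefficients, and its absolute value is below $\Delta$ with probability at most $2/M^3$. There are only $O(M^2)$ pairs of colors.

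The frame prevents $F$ from being embedded in unintended ways. To state this, define a \textit{template} on the labels $A_1,\dots,A_s,P_1,\dots,P_M,Y,C_0,\dots,C_M$, where each $A_l$ has the color and tag of $A$. A pair consisting of $Y$ and a special label is unconstrained. Any other pair is required to be an edge if its labels are $A_l,A_{l'}$ with $l\ne l'$, or if one label is $C_i$ and the tag of the other contains $i$. Otherwise it is required to be a non-edge.

\begin{lem}\label{lem:rigid}
If the vertices of $F$ are labeled so that no pair violates the template, then every vertex has a label of its own color.
\end{lem}

\begin{proof}
The vertices with labels outside the frame are covered by $s+1$ independent sets. So each clique $C_i$ contains a vertex $v_i$ with a frame label, say $C_{\varphi(i)}$. The template gives $i'\in Q[i]$ if and only if $\varphi(i')\in Q[\varphi(i)]$. Since closed neighborhoods are distinct, $\varphi$ is injective. It is therefore an automorphism of $Q$, and hence the identity. For any other vertex $v$, the set $\{i:v\sim v_i\}$ equals both the tag of its color and the tag of its label.
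\end{proof}

\subsection{Two Competing Graphons}

Suppose that the space of a graphon $W$ is partitioned into classes $V_c$, one for each color. Let $t^\circ(W)$ be the integral~\eqref{eq:t} restricted to tuples in which every vertex is sent to the class of its color. Let $V_*$ be the union of the bulk classes. We derive a formula for $t^\circ(W)$, assuming that $V_*$ and the special classes have positive measure.

The \textit{signature} of a bulk vertex of $F$ consists of its color and its set of special neighbors. Let $\pi$ be the empirical distribution of the $b$ signatures. Each signature that occurs does so at least twice.

Let $x=(x_v)$ assign to each special vertex an independent uniform point of its class. We associate three quantities with $x$.
\begin{itemize}
\item $\ell(x)$ is the probability that the graph sampled on $x$ agrees with $F$.
\item $p_x$ is the distribution of the signature of a uniform point $y\in V_*$, when the edges from $y$ to $x$ are sampled.
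\item $\theta(x)$ is defined as follows. For each bulk vertex $v$, let $\nu_v$ be the law of $y$ conditioned on having the signature of $v$. Then $\theta(x)$ is the probability that the graph sampled on independent points $y_v\sim\nu_v$ agrees with $F$. We put $\theta(x)=0$ if one of the conditioning events is null.
\end{itemize}
For $c\in\{A,P_1,\dots,P_M,*\}$, let $n_c$ be the corresponding number of vertices and $\alpha_c=r|V_c|/n_c$. Define
\[
\phi_0=\tau\prod_c\Bigl(\frac{n_c}{r}\Bigr)^{n_c}\prod_\xi\pi(\xi)^{b\pi(\xi)},
\]
where $\xi$ runs over the signatures that occur. Conditioning first on the classes, then on $x$, and then on the signatures, we obtain
\begin{equation}\label{eq:factor}
\frac{t^\circ(W)}{\phi_0}=\frac Z\tau\,\E_x\Bigl[\ell(x)\,\theta(x)\,e^{-bD(\pi\|p_x)}\Bigr],
\end{equation}
where, since $\sum_cn_c\alpha_c=r$,
\begin{equation}\label{eq:Z}
Z=\prod_c\alpha_c^{n_c}=\exp\Bigl(-\sum_cn_c(\alpha_c-1-\log\alpha_c)\Bigr)\le1.
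\end{equation}

\begin{lem}\label{lem:witness}
There are graphons $W_0$ and $W_1$ with
\[
t(W_0)\ge\phi_0,\qquad H(W_0)\ge(1-o(1))\frac{\log r}{r},\qquad t(W_1)>\phi_0.
\]
\end{lem}

\begin{proof}
In both graphons, each class has measure proportional to the size of its color. The restriction to $V_A$ is balanced complete $s$-partite in $W_0$, and balanced complete $(s+1)$-partite in $W_1$. All other constrained pairs follow the template. It remains to define the values between $V_Y$ and the special classes.

Cut each $V_{P_i}$ into $N$ equal cells. A point $y\in V_Y$ carries a vector $\omega$, which lists the parts of $V_A$ to which it is joined. On each $V_{P_i}$, the function $W(y,\cdot)$ has one of three modes:
\begin{itemize}
\item \textit{flat}: it equals $1/2$;
\item \textit{constant}: it is identically $0$ or identically $1$, according to a fair coin;
\item \textit{balanced}: it is the indicator of a uniformly random union of $N/2$ cells.
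\end{itemize}
The random choices are independent for different $i$, and are encoded in $y$ by subdividing $V_Y$. Consider the two adjacency bits between $y$ and two points of $V_{P_i}$, taken from different cells in the balanced case. Relative to the uniform distribution, their law has density $1$, $1+\chi_i$ and $1-\chi_i/(N-1)$ in the three modes. By mixing, we can realize any nonnegative combination of products over $i$ of these densities.

The functions $f_1$ and $f_2$ are such combinations, with at most two constant modes in each term and all other modes flat. Define $W_0$ by dividing $V_Y$ in proportion to the middle row of~\eqref{eq:table}. Whenever $\ell(x)=1$, we have $p_x=\pi$ and $\theta(x)=1$. Hence $t^\circ(W_0)=\phi_0$. The flat modes give
\[
H(W_0)\ge(M-2)\cdot\frac2r\cdot\frac{|Y|}{r}\log2=(1-o(1))\frac{\log r}{r}.
\]

For $W_1$ we use the bottom row, so we must also realize $f_2-f_1$. Let $J$ be a random subset of $\{1,\dots,M\}$ that contains each $i$ independently with probability $(1+\chi_i)/N$. Then $f_2-f_1=N^2\,\E[1-|J|+\binom{|J|}2]$, that is,
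\[
f_2-f_1=N^2\sum_J\frac{(|J|-1)(|J|-2)}2\prod_{i\in J}\frac{1+\chi_i}{N}\prod_{i\notin J}\frac{N-1}{N}\Bigl(1-\frac{\chi_i}{N-1}\Bigr).
\]
The coefficients are nonnegative, so constant and balanced modes suffice. Suppose that $\ell(x)=1$ and that the two points of each probe lie in different cells. One part of $V_A$ is unused, and summing over its coordinate gives $p_x=\pi$. Thus
\[
\frac{t^\circ(W_1)}{\phi_0}\ge\Gamma\Bigl(1-\frac1N\Bigr)^M=\Gamma e^{-1/k}-o(1)>1.\qedhere
\]
\end{proof}

\section{Proof of Main Result}\label{sec:proof}

Theorem~\ref{thm:jump} will follow from Lemma~\ref{lem:witness} and the next inequality, which has no error term.

\begin{prop}\label{prop:main}
For sufficiently large $r$, every graphon with $H(W)\ge\eps\frac{\log r}r$ satisfies $t(W)\le\phi_0$.
\end{prop}

Throughout this section, $W$ is a graphon with
\begin{equation}\label{eq:standing}
t(W)\ge\phi_0,\qquad H(W)\ge\eps\frac{\log r}r.
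\end{equation}
We first color its points by degree, and show that the other embeddings of $F$ are negligible. We then show that the entropy lies at the probes, and deduce that the switch is hosted by $s$ parts. Finally, we show that departures from the template lose more copies of $F$ than they create.

\subsection{Reduction to Correctly Colored Copies}

Assign each point $z$ to the class $V_c$ for which $d_c$ is closest to $(r-1)\int W(z,y)\,dy$, breaking ties in a fixed order. A partition of $V_A$ into $s$ sets then gives every point a label. Given such a partition, let $\beta$ be the probability that a pair sampled on two independent uniform points violates the template.

\begin{lem}\label{lem:miscolored}
We have $t(W)-t^\circ(W)\le e^{-\sqrt r}\phi_0$. Moreover, for every partition of $V_A$ into $s$ sets, $t(W)-t^\circ(W)\le\beta e^{-\sqrt r}\phi_0$.
\end{lem}

\begin{proof}
Sample a graph on $r$ independent uniform points, and let $n_F=r!/|\mathrm{Aut}(F)|$. Then $n_F(t(W)-t^\circ(W))$ is the probability that the sample is a copy of $F$ with some vertex in the wrong class. This is well defined, since automorphisms preserve colors by~\eqref{eq:degrees}.

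In this event, some vertex has a degree that differs by at least $\Delta/2-m$ from its conditional mean given its point. Condition on any two of the points and on their adjacency. By Hoeffding's inequality, the probability of such a deviation is at most $2re^{-2\Delta^2/(9r)}$. By Lemma~\ref{lem:rigid}, the event also requires one of the $\binom r2$ pairs to violate the template. Hence
\[
n_F\bigl(t(W)-t^\circ(W)\bigr)\le\beta r^3e^{-2\Delta^2/(9r)}\le\beta\exp\bigl(-\Omega(r/\log^{12}r)\bigr).
\]

An automorphism that fixes the special vertices preserves signatures. Therefore $|\mathrm{Aut}(F)|\le m!\prod_\xi n_\xi!$, where $n_\xi=b\pi(\xi)$. Also $\phi_0\ge r^{-m}\prod_\xi(n_\xi/r)^{n_\xi}$. Only $O(4^M)$ signatures occur, so the bound on empirical distributions from Section~\ref{sec:prelim} gives
\[
n_F\phi_0\ge\frac{(r+1)^{-m-O(4^M)}}{m!}\ge\exp\bigl(-O(r/\log^{13}r)\bigr).
\]
This proves the second assertion. The first follows since $\beta\le1$.
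\end{proof}

In particular, $t^\circ(W)\ge(1-o(1))\phi_0$. So~\eqref{eq:factor} applies, and it yields
\begin{equation}\label{eq:large}
Z\ge\tau/2,\qquad \E_x\bigl[\ell(x)\theta(x)e^{-bD(\pi\|p_x)}\bigr]\ge\tau-o(1).
\end{equation}

\subsection{Locating the Entropy}

For a point $z$, let $g_z=2W(z,\cdot)-1$, viewed as an element of $L^2(V_*)$ with the normalized measure. Let $q_i$ be the average of $1-\|g_z\|_2^2$ over $z\in V_{P_i}$.

\begin{lem}\label{lem:entropy}
For sufficiently large $r$, we have $\frac1M\sum_iq_i\ge\eps^2/2$.
\end{lem}

\begin{proof}
We first show that $V_*\times V_*$ contributes only $O(\sqrt{\log r}/r)$ to $H(W)$. For $y,y'\in V_*$, let $U(y,y')$ be the probability that the sampled pair violates the template, so that $h(U)=h(W)$ there. By~\eqref{eq:large}, we can fix $x$ with $\theta(x)\ge\tau/2$ and $D(\pi\|p_x)=O(1/r)$. Put
\[
\bar\nu=\frac1b\sum_v\nu_v,\qquad d(y)=\int U(y,y')\,d\bar\nu(y').
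\]
By data processing, the relative entropy of $\bar\nu$ with respect to the uniform law on $V_*$ is $O(1/r)$. It equals $\int(f\log f-f+1)$, where $f$ is the density of $\bar\nu$. Hence $\{f<1/2\}$ has measure $O(1/r)$.

For $\vartheta\in[1/b,1]$, let $\beta_\vartheta$ be the integral of $U$ over $\{d\le\vartheta\}^2$ with respect to $\bar\nu\otimes\bar\nu$. In the experiment defining $\theta(x)$, let $X$ count the violating pairs with both ends in $\{d\le\vartheta\}$. Every signature occurs at least twice, so $\E X\ge b^2\beta_\vartheta/4$. Disjoint pairs are independent. Given a counted pair, the expected number of other counted pairs that meet it is at most $2b\vartheta$. Thus $\mathrm{Var}\,X\le3b\vartheta\,\E X$. If $\beta_\vartheta>0$, Chebyshev's inequality gives
\[
\frac\tau2\le\Pr(X=0)\le\frac{3b\vartheta}{\E X}\le\frac{12\vartheta}{b\beta_\vartheta}.
\]
In all cases $\beta_\vartheta=O(\vartheta/r)$.

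Taking $\vartheta=1$ shows that $d$ has $\bar\nu$-mean $O(1/r)$. Now take $\vartheta=(\log r)^{-1/2}$. The points with $f<1/2$ or $d>\vartheta$ have measure $O(\sqrt{\log r}/r)$. Over the remaining pairs, $U$ has integral $O(\vartheta/r)$. By Jensen's inequality these pairs contribute entropy $O(\vartheta\log r/r)$, and the claim follows.

By~\eqref{eq:Z} and~\eqref{eq:large}, $|V_A|=O(1/r)$ and $\sum_i(\alpha_{P_i}-1)^2=O(1)$. In particular, $\sum_i|\alpha_{P_i}-1|=O(\sqrt M)$. Let $h_i$ be the average of $h(W)$ on $V_{P_i}\times V_*$. Collecting the contributions,
\[
H(W)\le\frac2r\sum_ih_i+O\Bigl(\frac{\sqrt{\log r}}r\Bigr).
\]
Since $\log r\ge2M\log2$, we get $\frac1M\sum_ih_i\ge(\eps-o(1))\log2$. By~\eqref{eq:hbound} and Jensen's inequality, $\frac1M\sum_iq_i\ge(\eps-o(1))^2$.
\end{proof}

\subsection{The State of the Switch}

The next lemma measures the cost of a negative correlation. The cost is higher for shorter vectors, which in our application are the neighborhoods that carry entropy.

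\begin{lem}\label{lem:correlation}
Let $g,g'$ be independent and identically distributed in the unit ball of a separable real Hilbert space, with $\E\|g\|^2\le1-q$ for some $q\ge0$. Then for every $\mu>0$,
\[
\Pr\bigl(\langle g,g'\rangle\le-\mu\bigr)\le1-\frac{\mu(1+q)}{1+3\mu}.
\]
\end{lem}

\begin{proof}
Let $\alpha=(3-\|g\|^2)/2$, and define $\alpha'$ from $g'$ in the same way. Then $1\le\alpha\le3/2$ and $\alpha\|g\|\le1$, so
\[
\alpha\alpha'\bigl(\langle g,g'\rangle+\mu\bigr)\le(1+3\mu)\,\one\{\langle g,g'\rangle>-\mu\}.
\]
The left side has expectation $\|\E[\alpha g]\|^2+\mu(\E\alpha)^2\ge\mu(1+q)$.
\end{proof}

\begin{lem}\label{lem:state}
The restriction of $W$ to $V_A$ is within $o(1)$ in $L^1$ of a balanced complete $s$-partite graphon.
\end{lem}

\begin{proof}
Let $\rho=r^{-1/4}$, and call $x$ \textit{good} if $\|p_x-\pi\|_1\le\rho$. By~\eqref{eq:large} and Pinsker's inequality,
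\begin{equation}\label{eq:good}
\E_x\bigl[\ell(x)\one\{x\text{ is good}\}\bigr]\ge\tau-o(1).
\end{equation}

\textit{Step 1: clustering.} Define the distance between $z,z'\in V_A$ as the average of $|W(z,y)-W(z',y)|$ over $y\in V_*$. Moving one point of $x$ changes $p_x$ in $L^1$ by at most twice the distance moved. Call $z$ \textit{heavy} if its closed $\rho$-ball contains at least a fraction $\sqrt\rho$ of $V_A$. A maximal family of heavy points at mutual distances greater than $2\rho$ has at most $\rho^{-1/2}$ members. Take the closed $3\rho$-balls around them, and merge those that intersect. This gives disjoint \textit{clusters} of diameter at most $6\sqrt\rho$, and the $\rho$-ball of each heavy point lies in one cluster.

No bulk vertex of $F$ is adjacent to exactly one of two vertices in the same part $A_l$. In a good tuple, the points of each part are therefore within distance $\rho$ of one another. The probability that this happens while the first point of some part is not heavy is at most $s\sqrt\rho$. In all other good tuples, each part lies in one cluster.

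Two different parts cannot share a cluster. If they did, a point from each would be distinguished by the random point $y$ with probability $O(\sqrt\rho)$, whereas under $\pi$ this probability is $\Omega(1)$. Thus, outside an event of probability $o(1)$, a good tuple sends the $s$ parts to $s$ distinct clusters.

Let cluster $l$ occupy a fraction $u_l/s$ of $V_A$. The tuples that send the parts bijectively to a given set $I$ of clusters have probability $\tau u_I$. By~\eqref{eq:good}, $\Phi\ge1-o(1)$, so Lemma~\ref{lem:weights} applies.

In case (i), $u_l=1+o(1)$ for each of the $s$ clusters in $\K$. The tuples that send the parts bijectively to these clusters have probability $\tau+o(1)$, and all other good tuples have probability $o(1)$. By~\eqref{eq:good}, $\ell(x)$ has average $1-o(1)$ over the former. So $W$ has average $o(1)$ inside each of these clusters and $1-o(1)$ between any two, as required. It remains to exclude case (ii).

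\textit{Step 2: an extra part forces negative correlation.} Suppose that $|\K|=s+1$, and fix one representative in each of these clusters. Fix also the probe points $z_i,z_i'\in V_{P_i}$. Call $l\in\K$ \textit{active} if, with positive probability, these points are completed to a good tuple that sends the parts bijectively to the clusters in $\K\setminus\{l\}$.

Draw a uniform point $y\in V_*$. Sample its adjacency vector $\boldsymbol\omega\in\{0,1\}^{s+1}$ to the representatives and its adjacency vector $\sigma$ to the probe points. Put
\[
\psi_i(\omega)=\E\bigl[\chi_i(\sigma)\,\one\{y\in V_Y,\ \boldsymbol\omega=\omega\}\bigr].
\]
Replacing the switch points of a good tuple by their representatives changes $p_x$ by $O(\sqrt\rho)$. The averages of $f_1\chi_i$ and $f_2\chi_i$ over $\{0,1\}^{2M}$ are $N$ and $M-1$. Consequently, if $\omega'$ is obtained from $\omega$ by changing an active coordinate from $0$ to $1$, the middle row of~\eqref{eq:table} gives
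\begin{equation}\label{eq:cube}
\psi_i(\omega)+\psi_i(\omega')=O(\sqrt\rho)+\frac{a4^M}{b}\cdot
\begin{cases}
N,&|\omega|\equiv1,4\pmod 5,\\
M-1,&|\omega|\equiv2,3\pmod 5.
\end{cases}
\end{equation}
If $|\omega|\equiv0$, the corresponding event has probability $O(\sqrt\rho)$. In that case $\psi_i(\omega)$ and $\psi_i(\omega')$ are each $O(\sqrt\rho)$.

Suppose that at least five coordinates are active. Every $\omega\in E_3$ then has three active coordinates with the same value. Flipping them one at a time gives a path whose weights modulo $5$ are $3,4,0,1$ or $3,2,1,0$. In both cases $\psi_i=O(\sqrt\rho)$ at the last two vectors. Two applications of~\eqref{eq:cube} now give
\[
\psi_i(\omega)=\frac{a4^M}b(M-1-N)+O(\sqrt\rho)\qquad\text{for all }\omega\in E_3.
\]

Let $w(y)=\one\{y\in V_Y\}\Pr(\boldsymbol\omega\in E_3\mid y)$. This function takes values in $[0,1]$ and does not depend on the probe points. Given $y$, the edges are independent and $\chi_i(\sigma)$ has mean $g_{z_i}(y)g_{z_i'}(y)$. Summing over $E_3$ and using~\eqref{eq:Ysize}, we find that for every $i$,
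\begin{equation}\label{eq:negative}
\E_y\bigl[w(y)g_{z_i}(y)g_{z_i'}(y)\bigr]\le-\frac{1-o(1)}N\cdot\frac{k-1}{k+2}\le-\mu,
\qquad\text{where }\mu=\frac{1-3/k}N.
\end{equation}

\textit{Step 3: the cost exceeds the gain.} Now let the probe points be random. The events~\eqref{eq:negative} are independent for different $i$. Apply Lemma~\ref{lem:correlation} to the vectors $\sqrt w\,g_z$. By Lemma~\ref{lem:entropy} and $\eps^2/2\ge20/k$, the probability $\Lambda$ that at least five coordinates are active satisfies
\[
\Lambda\le\exp\Bigl(-\frac{(1-3/k)(1+20/k)}{k(1+3\mu)}\Bigr)\le\exp\Bigl(-\frac1k-\frac{15}{k^2}\Bigr)=e^{-\lambda-14\delta}
\]
for large $r$. By Lemma~\ref{lem:weights}(ii),
\begin{align*}
\frac{\Pr(x\text{ is good})}\tau
&\le o(1)+\delta+\E\sum_{l\text{ active}}u_{\K\setminus\{l\}}\\
&\le o(1)+\delta+4\delta+(e^\lambda+\delta)\Lambda
\ \le\ e^{-14\delta}+6\delta+o(1).
\end{align*}
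Since $e^{-14\delta}+6\delta<1$, this contradicts~\eqref{eq:good}.
\end{proof}

\subsection{The Exact Density Bound}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We may assume~\eqref{eq:standing}. By Lemma~\ref{lem:state}, Lemma~\ref{lem:local} applies to the restriction $U$ of $W$ to $V_A$. Let $T$ be the resulting graphon, label $V_A$ by its parts, and put $\beta_A=\|U-T\|_1$. Write
\[
\ell(x)\theta(x)e^{-bD(\pi\|p_x)}=\ell_A(x)\,S(x),
\]
where $\ell_A$ collects the factors of $\ell$ for pairs inside $A$, and $S\in[0,1]$ collects all other factors. Let $\ell_T$ be defined like $\ell_A$, with $T$ in place of $U$, and put $R=\E[\ell_T(1-S)]$. We have $\E\ell_A\le\tau(1-c_0\beta_A)$ and $\E|\ell_A-\ell_T|\le(sj)^2\beta_A$. Hence
\begin{equation}\label{eq:loss}
\E[\ell_AS]\le\tau(1-c_0\beta_A)-\max\{0,R-(sj)^2\beta_A\}\le\tau-c_1(\beta_A+R)
\end{equation}
for some constant $c_1>0$.

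We claim that $\beta=O(\beta_A+R)$. Inside $V_A$, the probability of a violation is $\beta_A$. For the other pairs, let $\zeta(x)$ be the mass of $p_x$ outside the support of $\pi$. Since $D(\pi\|p_x)\ge-\log(1-\zeta(x))$, we have $\zeta(x)\le1-S(x)$. There are three cases.
\begin{enumerate}
\item For distinct special vertices $v,v'$ that are not both in $A$, the pair $x_v,x_{v'}$ violates the template with probability $W(x_v,x_{v'})\le1-S(x)$.
\item A violation between $x_v$ and a uniform point of $V_*$ produces a signature outside the support of $\pi$. Its probability is at most $\zeta(x)\le1-S(x)$.
\item Draw two uniform points of $V_*$ together with their signatures. If both signatures lie in the support of $\pi$, they belong to two distinct bulk vertices of $F$, so the conditional probability of a violation is at most $1-\theta(x)$. The total probability is at most $2\zeta(x)+1-\theta(x)\le3(1-S(x))$.
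\end{enumerate}
Multiply each inequality by $\ell_T(x)$ and take expectations. Each of the violation probabilities depends on at most one switch point. The parts of $T$ have measure at least $1/(2s)$, so the conditional mean of $\ell_T$, given one switch point and all the probe points, is $\Omega(1)$. Thus the violation probability is $O(R)$ for each remaining pair of classes among $V_A,V_{P_1},\dots,V_{P_M},V_*$. The claim follows, since $\beta$ is a convex combination of these probabilities and $\beta_A$.

By~\eqref{eq:factor}, \eqref{eq:Z} and~\eqref{eq:loss}, we have $t^\circ(W)\le\phi_0(1-c_2\beta)$ for some constant $c_2>0$. Lemma~\ref{lem:miscolored} now gives
\[
t(W)\le\phi_0\bigl(1-c_2\beta+\beta e^{-\sqrt r}\bigr)\le\phi_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
By Lemma~\ref{lem:witness} and Proposition~\ref{prop:main}, $t(W_0)=\phi_0$. Hence $\Psi_F(\phi_0)\ge(1-\eps)\frac{\log r}r$ for large $r$. The graphon $W_1$ shows that $\phi_0<I_F$, and Proposition~\ref{prop:main} gives the bound on $(\phi_0,I_F]$.
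\end{proof}

\section{Continuity above the threshold}\label{sec:upper}

In this section $F$ is an arbitrary graph on $r\ge3$ vertices. Call a graphon $W$ \textit{locked} if $t(W)>0$ and there is $\eta>0$ such that
\[
H(W')>H(W)-\eta\quad\Longrightarrow\quad t(W')\le t(W)
\]
for every graphon $W'$. We show that every discontinuity comes from a locked graphon, and then bound the entropy of such graphons.

\begin{lem}\label{lem:locked}
If $\Psi_F$ is discontinuous at $\phi$, or if $\phi=I_F$, then every graphon attaining $\Psi_F(\phi)$ is locked.
\end{lem}

\begin{proof}
The case $\phi=I_F$ is immediate. By compactness, $\Psi_F$ is upper semicontinuous. Moving a graphon linearly toward the constant $1/2$ does not decrease its entropy. So $\Psi_F$ is nondecreasing up to $\phi_*=2^{-\binom r2}$ and nonincreasing afterwards. In particular, it is right continuous below $\phi_*$.

The graph $F$ cannot have both an isolated vertex and a vertex adjacent to all others. Enlarge the space so that a fraction $\alpha$ of it consists of new points of a kind that $F$ lacks. This multiplies $t$ by $(1-\alpha)^r$ and $H$ by $(1-\alpha)^2$. Hence $\Psi_F$ is left continuous on $(0,I_F]$.

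A discontinuity must therefore have $\phi\ge\phi_*$ and $\sup_{\phi'>\phi}\Psi_F(\phi')<\Psi_F(\phi)$, which is the assertion.
\end{proof}

We begin with a crude entropy bound, using a colored version of the perturbation in~\cite{JMW,JST}.

\begin{lem}\label{lem:turan}
If $W$ is locked, then $2H(W)\le(1-\frac1{r-1})\log2$.
\end{lem}

\begin{proof}
Suppose otherwise. Then $\{0<W<1\}$ has measure greater than $1-\frac1{r-1}$. By Tur\'an's theorem, $K_r$ has positive density in the graphon $W(1-W)$.

On $\mathbb F_2^{2d}$, let $q(\xi)=\sum_{i=1}^d\xi_{2i-1}\xi_{2i}$, and let $B(\xi,\xi')=q(\xi+\xi')+q(\xi)+q(\xi')$ be its nondegenerate polar form. Define a symmetric kernel on $\mathbb Z_r\times\mathbb F_2^{2d}$ by
\[
K\bigl((c,\xi),(c',\xi')\bigr)=\varsigma_{cc'}\,(-1)^{B(\xi,\xi')+\one\{c'=c+1\}q(\xi)+\one\{c=c'+1\}q(\xi')}.
\]
Here $\varsigma_{cc}=0$, the value $\varsigma_{01}=\varsigma_{10}=\varsigma\in\{\pm1\}$ will be chosen below, and all other $\varsigma_{cc'}$ equal $1$.

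Let $J$ be a graph on $V(F)$ with at least one edge, and let $K_J$ be the mean of the product of $K$ over its edges. Fix labels $c_v$ that properly color $J$; other labels contribute zero. The exponent of $-1$ in the product is a quadratic form in $(\xi_v)$. Its polar form is $A\otimes B$, where $A$ agrees with the adjacency matrix of $J$ off the diagonal, and $A_{vv}$ is the parity of the number of neighbors of $v$ with label $c_v+1$. Squaring the character sum shows that its mean is at most $2^{-d\operatorname{rank}A}$ in absolute value.

A symmetric binary matrix of rank one is the all-ones matrix on some set of indices and zero elsewhere. In that case $J$ is a clique together with isolated vertices, and the set of labels on the clique is closed under $c\mapsto c+1$. This forces $J=K_r$. For $J=K_r$ the quadratic form is $q(\sum_v\xi_v)$. Therefore
\[
K_{K_r}=\varsigma\,r!\,r^{-r}2^{-d},\qquad |K_J|\le4^{-d}\ \text{ for all other }J.
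\]

On the product space, consider the graphon $W'=W+\alpha\,W(1-W)\otimes K$. Fix $\alpha\in(0,1)$ so small that $H(W')>H(W)-\eta$ for every $d$. Expanding~\eqref{eq:t} gives $t(W')-t(W)=\sum_Ja_JK_J$, with coefficients that do not depend on $d$ or $\varsigma$. Up to sign, $a_{K_r}$ is $\alpha^{\binom r2}$ times the density of $K_r$ in $W(1-W)$, so it is nonzero. For the appropriate $\varsigma$ and large $d$ we obtain $t(W')>t(W)$, a contradiction.
\end{proof}

\begin{lem}\label{lem:variational}
If $W$ is locked, then
\[
2H(W)\le\binom r2^{-1}\log\frac1{t(W)}+\sqrt{\frac{2H(W)}{r-1}}.
\]
\end{lem}

\begin{proof}
Let $\Pi(x)$ be the integrand in~\eqref{eq:t}, and let $\nu$ be the probability measure with density $\Pi/t(W)$. Draw $x\sim\nu$ and an independent uniform ordered pair $v\ne v'$ of vertices. Let $\kappa$ be the density of $(x_v,x_{v'})$; it is bounded and symmetric. Write $\kappa=\kappa_1+\kappa_0$, according to whether $vv'$ is an edge.

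\textit{Varying the values.} For a bounded symmetric $u$, the perturbation $W+\alpha uW(1-W)$ cannot increase $t$ when $|\alpha|$ is small. The derivative of $\log t$ at $\alpha=0$ is $\binom r2\iint u\,(\kappa_1(1-W)-\kappa_0W)$. It follows that $\kappa_1=W\kappa$ and $\kappa_0=(1-W)\kappa$ almost everywhere. Hence $\E_\nu\log\Pi=-\binom r2\iint\kappa\,h(W)$. Since $\E_\nu\log(\Pi/t(W))$ is a relative entropy, it is nonnegative, and so
\begin{equation}\label{eq:weighted}
\iint\kappa\,h(W)\le\binom r2^{-1}\log\frac1{t(W)}.
\end{equation}

\textit{Varying the measure.} For a bounded function $u$ of one variable with mean zero, reweight the space by $1+\alpha u$. This multiplies $t$ by
\[
\E_\nu\prod_v\bigl(1+\alpha u(x_v)\bigr)=1+\alpha r\langle u,\kappa\one\rangle+\alpha^2\binom r2\langle u,\kappa u\rangle+O(\alpha^3).
\]
Since $W$ is locked, $\kappa$ has uniform marginals and $\langle u,\kappa u\rangle\le0$. The kernel $1-\kappa$ therefore annihilates constants and is positive semidefinite. Moreover,
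\[
0\le\E_\nu\Bigl(\sum_vu(x_v)\Bigr)^2=r\|u\|_2^2+r(r-1)\langle u,\kappa u\rangle,
\]
so the operator norm of $1-\kappa$ is at most $1/(r-1)$.

Average $1-\kappa$ over the cells of a finite partition. The result is positive semidefinite, with operator norm at most $1/(r-1)$. Its values are at most $1$, so its trace is at most $1$. Its squared $L^2$ norm is thus at most $1/(r-1)$. Refining the partition gives $\|1-\kappa\|_2^2\le1/(r-1)$. Since $h^2\le h$, the Cauchy--Schwarz inequality yields
\[
\iint(1-\kappa)\,h(W)\le\sqrt{\frac{2H(W)}{r-1}}.
\]
Adding~\eqref{eq:weighted} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:locked}, it suffices to bound $H=H(W)$ for a locked graphon $W$. Define $\alpha\in(0,1]$ by $2H=(1-\alpha^2)\log2$. Lemma~\ref{lem:turan} gives $\alpha^2\ge1/(r-1)$.

Place a balanced blow-up of $F$ on a set of measure $\alpha$, and use the value $1/2$ on all other pairs. This graphon has entropy $H$ and induced density at least $(\alpha/r)^r$. Since $W$ is locked, $t(W)\ge(\alpha/r)^r$. Lemma~\ref{lem:variational} now gives
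\[
2H\le\frac{2\log(r/\alpha)}{r-1}+\sqrt{\frac{2H}{r-1}}.
\]
With $\alpha^2\ge1/(r-1)$, this implies $H=O(\log r/r)$, and hence $\log(1/\alpha)=O(1)$, with absolute constants. Substituting both bounds back into the right side proves~\eqref{eq:threshold}.
\end{proof}

\section{Summary and Discussion}\label{sec:discussion}

We asked how much of the scalar theory in~\cite{SS} survives when copies are required to be induced. Continuity of the exponent, and with it the agreement of the upper and lower counting bounds, holds for every $F$ above the level $(1+o(1))\frac{\log r}r$. Below that level, almost all of the entropy can be lost at a single density.

Our example requires $r$ to be very large, and we do not know the smallest graph with a discontinuous exponent. We also do not know whether one graph can have infinitely many jumps. Finally, both theorems concern a single density, that is, the first moment of an induced histogram. It would be interesting to know whether Kolmogorov--Smirnov balls of induced histograms have an entropy threshold of a similar kind. The proof of Lemma~\ref{lem:variational} does not extend directly, because a signed combination of densities does not define a probability measure on embeddings.

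\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:weights}}

Here asymptotic notation refers to $j\to\infty$ and is uniform in $(u_l)$. Put $\Lambda(u)=j(u-1-\log u)\ge0$, and
\[
d=|\K|-s,\qquad \vartheta=s-\sum_{l\in\K}u_l,\qquad S=\sum_{l\in\K}\Lambda(u_l),\qquad X=\sum_{l\in\K}(eu_l)^{-j}.
\]
For $u>1/e$ we have
\begin{equation}\label{eq:single}
(eu)^{-j}\le(1+o(1))e^{-j}+o(1)\Lambda(u).
\end{equation}
Indeed, the first term suffices for $u\ge1-j^{-2}$. For $1/2\le u<1-j^{-2}$, the left side is at most $(2/e)^j$, while $\Lambda(u)\ge j^{-3}/2$. For $u<1/2$, the left side is at most $1$, while $\Lambda(u)\ge j/6$. Summing gives
\begin{equation}\label{eq:X}
X\le(1+o(1))|\K|e^{-j}+o(1)S.
\end{equation}

Since $\prod_{l\in\K}u_l^j=e^{-S-j\vartheta-jd}$, every $s$-set $I$ satisfies
\begin{equation}\label{eq:term}
u_I=e^{-S-j\vartheta}\prod_{l\in\K\setminus I}(eu_l)^{-j}\prod_{l\in I\setminus\K}(eu_l)^j.
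\end{equation}
Also $\sum_{l\notin\K}(eu_l)^j\le e\vartheta$. Grouping the terms by $i=|I\setminus\K|$, we obtain
\begin{equation}\label{eq:series}
\Phi\le e^{-S-j\vartheta}\sum_{i\ge\max(0,-d)}\frac{X^{d+i}}{(d+i)!}\cdot\frac{(e\vartheta)^i}{i!}\le e^{-S-j\vartheta+X+e\vartheta}.
\end{equation}

As $|\K|\le es$, \eqref{eq:X} gives $X\le4+o(1)S$. The assumption $\Phi\ge0.9$ then forces $S=O(1)$, $X=O(1)$ and $\vartheta=O(1/j)$. The terms of the series with $i\ge1$ sum to $O(\vartheta)=o(1)$. Hence $d\ge0$ and $X^d/d!\ge0.9-o(1)$. It follows that $d=O(1)$, and~\eqref{eq:X} improves to $X\le e^\lambda+o(1)$. Since $e^{\lambda d}/d!<0.7$ for all $d\ge2$, we have $d\in\{0,1\}$.

If $d=0$, then $\Phi\le e^{-S-j\vartheta}(1+O(\vartheta))\le e^{-S}$ for large $j$, which is (i). If $d=1$, the terms with $I\subset\K$ sum to at most $X\le e^\lambda+o(1)$, and each is $o(1)$ by~\eqref{eq:single} and~\eqref{eq:term}. The other terms sum to $o(1)$. This is (ii).\qed

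\subsection{Proof of Lemma~\ref{lem:local}}

Here constants depend only on $s$ and $j$. We choose a small $\eta>0$, and then a much smaller $\eps_0\le\eta^2$. Let $T_0$ be the balanced graphon close to $U$, with parts $S_1,\dots,S_s$. Define
\[
Q_l=\{z:\|U(z,\cdot)-(1-\one_{S_l})\|_1\le\eta\},\qquad l=1,\dots,s.
\]
These sets are disjoint. By Markov's inequality, $\sum_l|S_l\setminus Q_l|\le\eps_0/\eta\le\eta$. Thus $|Q_l|\ge1/(2s)$, and the set $Q_0$ of remaining points has measure $\zeta\le\eps_0/\eta$.

Call a sampled pair outside $Q_0$ \textit{wrong} if it is an edge inside some $Q_l$, or a non-edge between two different sets $Q_l$. Let $\beta'$ be the probability that a uniformly random pair lies outside $Q_0$ and is wrong. Given any point outside $Q_0$, it forms a wrong pair with a random second point with probability at most $2\eta$. In particular $\beta'\le2\eta$. We split $t(U,L)$ into three contributions.

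First, consider the copies that send the parts of $L$ bijectively to $Q_1,\dots,Q_s$. Some block $Q_l\times Q_{l'}$ has wrong-pair density at least $\beta'$, and every such copy has a pair in that block. These copies contribute at most
\[
s!\prod_{l=1}^s|Q_l|^j\,(1-\beta')\le\tau(1-\zeta)^{sj}(1-\beta').
\]

Second, every other copy that avoids $Q_0$ contains at least two wrong pairs. Indeed, correcting its wrong pairs gives a complete multipartite graph with at most $s$ parts that differs from $L$. One change cannot do this: adding an edge to $L$ creates a $K_{s+1}$, and deleting an edge creates three vertices that span exactly one edge. Two specified pairs are both wrong with probability at most $2\eta\beta'$. These copies therefore contribute $O(\eta\beta')$.

Third, fix one vertex of $L$ at a point $z\in Q_0$, and let $a_l$ be the mean of $U(z,\cdot)$ on $S_l$. Replace $U$ by $T_0$ on the pairs that do not contain this vertex. The conditional density is then seen to be at most
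\[
\tau\sum_l(1-a_l)^{j-1}\prod_{l'\ne l}a_{l'}^j+O(\eps_0).
\]
The sum is at most the probability that exactly one of $s$ independent trials, with success probabilities $a_l$, fails. That probability equals $1$ only when one $a_l$ is $0$ and the rest are $1$. Since $z\in Q_0$, the vector $(a_l)$ is at $\ell^1$ distance more than $s\eta$ from each such vector. By compactness, the sum is at most $1-2\kappa$ for some $\kappa=\kappa(\eta)>0$. For small $\eps_0$, the copies that meet $Q_0$ thus contribute at most $sj\zeta\tau(1-\kappa)$.

Adding the three contributions, with $\eta$ and then $\eps_0$ sufficiently small,
\[
\frac{t(U,L)}\tau\le(1-\zeta)^{sj}(1-\beta')+O(\eta\beta')+sj\zeta(1-\kappa)\le1-\frac{\beta'}2-\kappa\zeta.
\]
Let $T$ have parts $Q_0\cup Q_1,Q_2,\dots,Q_s$. Then $\|U-T\|_1\le\beta'+2\zeta$, and the lemma follows.\qed

\end{document}
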